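# REGULAR REFORMULATIONS OF PIECEWISE AFFINE EQUATIONS AND DIFFEOMORPHISMS OF THE FOUR-SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A KKT-point of a variational inequality is strongly regular exactly when the Fischer–Burmeister system passes Clarke's nonsingularity test. We ask whether auxiliary variables can make this test succeed for every locally invertible piecewise affine equation in $n$ unknowns. For $n\le4$ they can: the equation is locally a mixed linear complementarity problem governed by two $P$-matrices. For each $n\ge5$ we prove that such reformulations always exist if and only if every orientation-preserving diffeomorphism of the four-sphere is smoothly isotopic to the identity. We do not decide this topological statement. A diffeomorphism violating it yields a piecewise linear homeomorphism that has no regular semialgebraic or subanalytic reformulation, with any number of auxiliary variables.

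**Key Words:** Strong regularity, generalized Jacobian, piecewise affine equation, $P$-matrix, semismoothness, pseudoisotopy.

## 1 Introduction

We study the equation
$$f(x)=y,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ is piecewise affine and is a homeomorphism near a point $x^*$. Such equations arise when a variational inequality over a polyhedron is linearized at a strongly regular solution [27, 28].

The usual certificate of Lipschitz invertibility is Clarke's test: all matrices in the generalized Jacobian are nonsingular [5]. The test is not necessary, even for piecewise linear maps of the plane [21]. Facchinei, Fischer and Kanzow [11, Corollary 3.8] proved that it is both necessary and sufficient for strong regularity of a KKT-system written with the function
$$\varphi(a,b)=\sqrt{a^2+b^2}-a-b .$$
The multipliers matter here. Example 2.3 gives a problem that fails the test in its normal map formulation and passes it once multipliers are introduced. It is therefore natural to ask whether a failure of the test is always due to a poor choice of variables:

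(a) Can (1) always be rewritten, with auxiliary variables, as a strongly regular mixed linear complementarity problem?

(b) Can it at least be rewritten as a semialgebraic or subanalytic system that passes Clarke's test?

In both questions the reformulation must also determine the auxiliary variables and $y$ from $x$ in a regular way; see Definitions 2.1 and 2.2. Without this requirement, $x-f^{-1}(y)=0$ would be an answer.

Both questions turn out to be governed by the following statement.

**(S)** *Every orientation-preserving diffeomorphism of $S^4$ is smoothly isotopic to the identity.*

Our main result, Theorem 5.2, says that the answers to (a) and (b) are positive for $n\le4$, and that for every $n\ge5$ a positive answer to either question is equivalent to (S). In particular, the exotic spheres of higher dimensions are no obstacle once (S) holds.

Statement (S) is a long-standing question in topology, and we do not settle it. Watanabe [31] showed that the diffeomorphism group of $S^4$ has more higher homotopy than $O(5)$. Gabai, Gay and Hartman [14] have announced, for a sequel to their paper, a proof that (S) is false. We use neither result. The announced one, combined with Theorem 5.2, would show that (a) and (b) have positive answers exactly for $n\le4$.

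The conversion of piecewise affine equations into complementarity problems is classical [9]. Griewank, Bernt, Radons and Streubel [15] relate the $P$-matrix property to the orientation of a *given* representation, whereas we ask whether a good representation *exists*. Invertibility criteria that replace Clarke's test can be found in [13, 21, 22, 26, 28].

Our positive results rest on factorizations into piecewise affine maps close to the identity. These amount to the linear isotopies studied by Cairns [2] in the plane and by Bing and Starbird in low dimensions; see [6]. We claim no novelty for the factorization of compactly supported maps in dimensions up to three. The idea that simplexwise linear homeomorphisms carry information about diffeomorphism groups is due to Thom [30] and Kuiper [20], and treating singularities stratum by stratum goes back to Munkres [23]. Fletcher and Markovic [12] factor every $C^1$ diffeomorphism of a sphere into bi-Lipschitz maps of small distortion; see also [7]. Their construction uses infinitely many copies of the given map and does not produce a finite reformulation.

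As a by-product, we show that the group of isotopy classes occurring in (S) is a quotient of the group of compactly supported piecewise affine homeomorphisms of $\mathbb R^4$. This bears on Epstein's question about the simplicity of such groups [10], which was answered for surfaces by Nariman [24].

Section 2 introduces the reformulations. Section 3 gives sufficient conditions for their existence, and Section 4 gives a necessary condition. The two are combined in Section 5.

**Notation.** A *piecewise affine* map is continuous and has finitely many affine pieces. It is *conewise linear* if it is also positively homogeneous. For piecewise affine $f$, we denote by $f'_x$ the conewise linear map with $f(x+d)=f(x)+f'_x(d)$ for small $d$. If $f$ is a homeomorphism near $x$, then $f'_x$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. The last component of $f$ is $f_n$, and $\partial$ denotes Clarke's generalized Jacobian.

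Balls $B(x,r)$ and $\|\cdot\|$ are Euclidean, but $\operatorname{Lip}u$ is the Lipschitz constant for the maximum norm. The *carrier* of a point in a triangulation is the simplex containing it in its relative interior. *Smooth* means $C^\infty$, and $\mathrm{Diff}_c$ denotes the smooth diffeomorphisms that equal the identity outside a compact set. A map is *tame* if it is definable in an o-minimal structure over the real field [8]. This includes semialgebraic maps and, locally, Lipschitz subanalytic maps.

## 2 Models, Liftings and Factorizations

Throughout this section, $f$ is a bi-Lipschitz homeomorphism near $x^*$.

**Definition 2.1** A *$P$-model* of $f$ at $x^*$ consists of matrices $A,B,C,D$ such that $A$ is nonsingular, $D$ and $D-CA^{-1}B$ are $P$-matrices, and, for $x$ near $x^*$,
$$f(x)=f(x^*)+A(x-x^*)+Bz,\qquad 0\le z\perp C(x-x^*)+Dz\ge0 .\tag{2}$$

The condition on $D$ says that $z$ is determined by $x$. The other conditions say that (1), written as a mixed complementarity problem in $(x,z)$, is strongly regular at $(x^*,0)$ [27].

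**Definition 2.2** A matrix $V=(V_x,V_u,V_y)$ with $m+n$ rows and blocks of $n,m,n$ columns is *regular* if $(V_u,V_y)$ and $(V_x,V_u)$ are nonsingular. A *regular lifting* of $f$ at $x^*$ is a Lipschitz map $G$ with values in $\mathbb R^{m+n}$, defined near a zero $w^*=(x^*,u^*,f(x^*))$, such that

(i) all matrices in $\partial G(w^*)$ are regular;

(ii) the zeros of $G$ near $w^*$ are the points $w(x)=(x,u(x),f(x))$, where $u$ is Lipschitz.

Any $m\ge0$ is allowed. If $(V_u,V_y)$ is nonsingular, let $S(V)$ be the $y$-block of $-(V_u,V_y)^{-1}V_x$. Then $V$ is regular if and only if $S(V)$ is nonsingular.

The class of maps with a tame regular lifting is closed under inversion, by symmetry. Within one o-minimal structure it is also closed under composition, since stacking two systems produces block triangular matrices.

**Example 2.3** Let $X=\{x\in\mathbb R^2\mid Cx\ge0\}$ and $f(x)=M\Pi_X(x)+x-\Pi_X(x)$, where $\Pi_X$ is the projection onto $X$ and
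$$C=\begin{pmatrix}2&1\\2&-1\end{pmatrix},\qquad M=\begin{pmatrix}8&3\\-3&-1\end{pmatrix}.$$
The mean of the projections onto the lines spanned by the two edges of $X$ is $\operatorname{diag}(1/5,4/5)$. Hence $\partial f(0)$ contains the singular matrix
$$\frac15\begin{pmatrix}12&12\\-3&-3\end{pmatrix}.$$
Writing $\Pi_X(x)=x+C^Tz$ with multipliers $z$ gives (2) with $A=M$, $B=(M-I)C^T$ and $D=CC^T$. The matrix $D-CA^{-1}B=CM^{-1}C^T$ has principal minors $4,4,16$. So this is a $P$-model.

**Definition 2.4** A *step* is a piecewise affine map $\mathrm{id}+u$ of $\mathbb R^n$ with $\operatorname{Lip}u\le1/2$. A piecewise affine map $f$ is *factorable* at $x^*$ if
$$f'_{x^*}=h_N\circ\dots\circ h_1\circ\Lambda$$
with conewise linear steps $h_i$ and a nonsingular linear map $\Lambda$.

**Proposition 2.5** *If $f$ is factorable at $x^*$, then it has a $P$-model there. If it has a $P$-model, then it has a semialgebraic regular lifting.*

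**Proof.** Let $x^*=f(x^*)=0$ and $h_i=\mathrm{id}+u_i$. Each component of $u_i$ is a maximum of minima of its own linear pieces [25]. Thus $f'_0$ is evaluated by a finite sequence of linear operations and operations $\max(a,b)$. Replace each of the latter by $a+z_j$, where $0\le z_j\perp z_j+a-b\ge0$. This gives (2) with a unit lower triangular matrix $D$.

For an index set $J$, impose $(Cx+Dz)_J=0$ and $z_j=0$ for $j\notin J$. Each maximum is then replaced by one of its arguments, so
$$A-B_{\cdot J}D_{JJ}^{-1}C_{J\cdot}=(I+U_N)\cdots(I+U_1)\Lambda .$$
Every row of $U_i$ is the gradient of a piece of the corresponding component of $u_i$. Hence $\|U_i\|_\infty\le1/2$, and the determinant of the product has the sign of $\det\Lambda$. This includes $J=\emptyset$. The identity
$$\det A\,\det(D-CA^{-1}B)_{JJ}=\det D_{JJ}\,\det(A-B_{\cdot J}D_{JJ}^{-1}C_{J\cdot})$$
now proves the first assertion.

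For the second, take $G(x,z,y)=(Ax+Bz-y,\ \varphi(z,Cx+Dz))$, with $\varphi$ applied componentwise. As in [11, Proposition 3.1], regularity reduces to the nonsingularity of
$$D_a+D_bD\qquad\text{and}\qquad D_a+D_b(D-CA^{-1}B),$$
where $D_a,D_b$ are nonpositive diagonal matrices with negative definite sum. Expanded into principal minors, each determinant is a sum of terms of one sign, not all zero. $\square$

Let $\mathcal G_n$ be the group of orientation-preserving conewise linear homeomorphisms of $\mathbb R^n$. Let $\mathcal C_n$ be the group of piecewise affine homeomorphisms that equal the identity outside a compact set. We write $\mathcal G_n^0$ and $\mathcal C_n^0$ for the sets of products of steps from the respective group.

**Lemma 2.6** *Let $f^\tau$, $0\le\tau\le1$, be a path in $\mathcal G_n$ (in $\mathcal C_n$) that is continuous with respect to $\operatorname{Lip}$. Then $f^1\circ(f^0)^{-1}$ belongs to $\mathcal G_n^0$ (to $\mathcal C_n^0$).*

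**Proof.** The Lipschitz constants of the inverses are bounded along the path. Therefore
$$f^\sigma\circ(f^\tau)^{-1}=\mathrm{id}+(f^\sigma-f^\tau)\circ(f^\tau)^{-1}$$
is a step whenever $|\sigma-\tau|$ is small. $\square$

Call $h$ *straight* if all maps $(1-\tau)\mathrm{id}+\tau h$, $0\le\tau\le1$, are homeomorphisms. By the lemma, straight elements and their inverses are products of steps. In particular, $\mathcal G_n^0$ and $\mathcal C_n^0$ are subgroups. Moreover, $\mathcal G_n^0$ contains all linear maps of positive determinant.

## 3 Sufficient Conditions for a Factorization

Let $\mathcal N_n$ be the set of smooth functions on $\mathbb R^n$ that have no critical point and equal $x_n$ outside a compact set. Connectedness of $\mathcal N_n$ and of $\mathrm{Diff}_c$ refers to smooth paths with a common compact support. We use the following known results.

**(T1)** $\mathrm{Diff}_c(\mathbb R^n)$ is connected for $n\le3$ [3, 29] and for $n=5$ [4, 19].

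**(T2)** $\mathcal N_n$ is connected for $n\ge6$. This is Cerf's pseudoisotopy theorem for the disc of dimension $n-1$, in its formulation for functions [4].

**(T3)** The inclusion $O(4)\to\mathrm{Diff}(S^3)$ is a homotopy equivalence [16].

We also use standard facts on isotopies [17, 18]. One of them is that extension by the identity gives an isomorphism $\pi_0\mathrm{Diff}_c(\mathbb R^4)\cong\pi_0\mathrm{Diff}^+(S^4)$. Thus (S) says that $\mathrm{Diff}_c(\mathbb R^4)$ is connected.

The proof is an induction that passes from $\mathcal C_{n-1}$ to $\mathcal G_n$ and then to $\mathcal C_n$.

### 3.1 Conewise linear maps

For a homeomorphism $\gamma$ of $\mathbb R^{n-1}$ with compact support, put
$$\operatorname{cone}\gamma\,(y,t)=\begin{cases}(t\gamma(y/t),t)&\text{if }t>0,\\(y,t)&\text{if }t\le0.\end{cases}$$
This defines a homomorphism $\mathcal C_{n-1}\to\mathcal G_n$. It takes steps to straight maps, and hence $\mathcal C^0_{n-1}$ into $\mathcal G^0_n$.

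**Lemma 3.1** *For $n\ge2$, every $F\in\mathcal G_n$ has the form $h_1\circ\operatorname{cone}\gamma\circ h_2$ with $h_1,h_2\in\mathcal G_n^0$ and $\gamma\in\mathcal C_{n-1}$.*

**Proof.** The map $F$ is linear on some open cone. After composition with linear maps, it is the identity on $\{t\le-c\|y\|_\infty\}$ for some $c>0$. Conjugation by the straight map $(y,t)\mapsto(y,t+(c+1)\|y\|_\infty)$ makes it the identity on $\{t\le\|y\|_\infty\}$.

Take a simplicial fan on whose cones $F$ is linear and which subdivides $\{t\ge\|y\|_\infty\}$. Normalize the generators $v$ of the rays in this set to have $t=1$. Each $F(v)$ has a positive last coordinate. Rescale these vectors continuously until that coordinate is $1$. The image fan does not change, so we obtain a path in $\mathcal G_n$ ending at a map $\operatorname{cone}\gamma$. Apply Lemma 2.6. $\square$

We say that $F$ is *linear along* a subspace $W$ if $F(x+v)=F(x)+F(v)$ for all $x$ and all $v\in W$. In that case $F'_x$ is linear along $W+\mathbb Rx$.

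**Lemma 3.2** *Let $F\in\mathcal G_n$ be linear along a subspace $W$ of codimension $j$, and suppose that $\mathcal G_j=\mathcal G_j^0$. Then a polygonal path $F^\tau$ in $\mathcal G_n$ joins $F$ to a linear map, and every $F^\tau$ is linear along $W$ and equals $F$ on $W$.*

**Proof.** In suitable linear coordinates in the source and the target,
$$F(y,s)=(\bar F(y),\,s+b(y)),\qquad\bar F\in\mathcal G_j .$$
Shrink $b$ linearly to zero. Then write $\bar F$ as a product of steps and shrink these linearly to the identity, one at a time, beginning with the outermost. $\square$

### 3.2 Removal of critical points

A point $x$ is *critical* for $f\in\mathcal C_n$ if $0\in\partial f_n(x)$. Critical points are possible although $f$ is a homeomorphism. They form a compact set. A *change in an open set $U$* replaces $f$ by $h\circ f$, where $h$ is a product of steps with compact support in $f(U)$.

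**Lemma 3.3** *If the critical points of $f$ in $U$ form a compact set, then a change in $U$ that is arbitrarily small with respect to $\operatorname{Lip}$ makes this set finite.*

**Proof.** Choose a compact neighbourhood $Y\subset U$ of the set and a fine triangulation on whose simplices $f$ is affine. Perturb the values of $f_n$ at the vertices of the simplices meeting $Y$, so that $f_n$ is constant on none of their edges. If the perturbation is small, no critical point appears in $U\setminus Y$.

If $x\in Y$ is not a vertex, all pieces of $f_n$ at $x$ have the same nonzero derivative along an edge of the carrier of $x$. So $x$ is not critical. $\square$

**Proposition 3.4** *Suppose that $\mathcal G_j=\mathcal G_j^0$ for $j\le n$. For every $f\in\mathcal C_n$ there is $h\in\mathcal C_n^0$ such that $h\circ f$ has no critical point.*

**Proof.** Call an isolated critical point *removable* if, for every open neighbourhood $U$ containing no other critical point, some change in $U$ leaves no critical point in $U$. Let $\mathcal R$ consist of all $F\in\mathcal G_n$ such that an isolated critical point $x$ of any $f\in\mathcal C_n$ is removable whenever $f'_x=F$. By Lemma 3.3 it suffices to show $\mathcal R=\mathcal G_n$. This is the case $j=n$ of the following claim.

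*If $F$ is linear along a subspace $W$ of codimension $j$, then $F$ is an interior point of $\mathcal R$ with respect to $\operatorname{Lip}$.*

If $F_n$ does not vanish on $W$, maps close to $F$ have no critical points, and the claim holds. This covers $j=0$. We now assume $F_n=0$ on $W$ and use induction on $j$.

Take the path $F^\tau$ of Lemma 3.2. Its members are linear on the cones of one fan. Hence the maps $(F^\tau)'_x$, with $0\le\tau\le1$ and $x\notin W$, form a compact set. By induction this set lies in the interior of $\mathcal R$. Choose $\varepsilon>0$ so that

- the $3\varepsilon$-neighbourhood of this set in $\mathcal G_n$ lies in $\mathcal R$;
- $\operatorname{Lip}((F^\tau)^{-1})\le1/(3\varepsilon)$ for all $\tau$;
- maps within distance $\varepsilon$ of the linear map $F^1$ have no critical points.

Let $0$ be an isolated critical point of $f$. Suppose that $f=f(0)+F+q$ on a small open cube $U$ around $0$, where $q$ is conewise linear and $\operatorname{Lip}q<\varepsilon$. We must remove this point.

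For a conewise linear map $u$ and $\kappa,R>0$, define $T_{\kappa,R}u$ by truncating each component of $u(x)$ to the interval $[-\rho(x),\rho(x)]$, where
$$\rho(x)=\kappa\max(0,R-\|x\|_\infty).$$
This map equals $u$ near $0$ and vanishes for $\|x\|_\infty\ge R$. Its Lipschitz constant is at most $\max(\kappa,\operatorname{Lip}u)$.

Choose a simplicial fan on whose cones $q$ is linear and which subdivides $W$. We may assume that $q_n$ vanishes on none of its rays. Indeed, this can be arranged by adding the truncation of an arbitrarily small conewise linear map, with small $\kappa$, and then shrinking $U$. No critical point is created, because $\partial f_n$ takes only finitely many values. Thus $|q_n(\xi)|\ge c>0$ for all generators $\xi$ of rays with $\|\xi\|_\infty=1$.

Choose $0=\tau_0<\dots<\tau_N=1$ so that $u_i=F^{\tau_i}-F^{\tau_{i-1}}$ satisfies $\operatorname{Lip}u_i<\varepsilon$. Fix $\kappa<\min(c,\varepsilon)$. Take $R_1$ so that the closed cube of radius $R_1$ lies in $U$. Take $R_{i+1}<R_i$ so that $T_{\kappa,R_i}u_i=u_i$ near the closed cube of radius $R_{i+1}$. Put
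$$\tilde f=f+\sum_{i=1}^NT_{\kappa,R_i}u_i .$$
On the support of the $i$th summand, the preceding partial sum equals $f(0)+F^{\tau_{i-1}}+q$, whose inverse has Lipschitz constant at most $1/(2\varepsilon)$. Adding that summand therefore amounts to composition with a step. So $\tilde f$ arises by a change in $U$. Near each point of $U$ we have, for some $i$,
$$\tilde f=f(0)+F^{\tau_{i-1}}+q+T_{\kappa,R_i}u_i .\tag{3}$$

The origin is not critical for $\tilde f$, since $\tilde f'_0=F^1+q$. Let $x\in W\cap U$, $x\neq0$, and let $\xi\in W$ be a generator of the smallest cone of the fan containing $x$. All pieces of $q_n$ at $x$ have derivative $q_n(\xi)$ along $\xi$. The functions $F^\tau_n$ and $u_i$ are constant along $W$. By (3), the derivatives along $\xi$ of the pieces of $\tilde f_n$ at $x$ differ from $q_n(\xi)$ by at most $\kappa<c$. Hence $x$ is not critical.

The critical points of $\tilde f$ in $U$ thus form a compact subset of $U\setminus W$. Make this set finite by Lemma 3.3, using a change in $U\setminus W$ of size less than $\varepsilon$. By (3), the derivative at each remaining critical point $x$ is within $3\varepsilon$ of some $(F^\tau)'_x$. These points are removable, and we remove them in disjoint neighbourhoods. $\square$

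By *interpolants* of a smooth map we mean its piecewise affine interpolants on the standard triangulations of cubical grids. If the map is affine outside a compact set, they converge to it with respect to $\operatorname{Lip}$ as the mesh tends to zero.

**Lemma 3.5** *Let $f\in\mathcal C_n$ have no critical point. There is $\psi\in\mathcal N_n$ such that, for every $\psi'$ in the component of $\psi$, all sufficiently fine interpolants of $\psi'$ have the form $f_n\circ h$ with $h\in\mathcal C_n^0$.*

**Proof.** Let $\mathcal O$ be the set of piecewise affine functions $\phi$ that equal $x_n$ outside a compact set and satisfy $0\notin\partial\phi$ everywhere. Near each point, such a function has slopes bounded below by a positive constant in some fixed direction.

Let $\psi$ be a mollification of $f_n$ with a symmetric kernel of small radius. It increases locally in the same directions as $f_n$, and so do its fine interpolants. Hence $\psi\in\mathcal N_n$, and the segment from $f_n$ to such an interpolant lies in $\mathcal O$. Interpolating a path from $\psi$ to $\psi'$ continues this segment to a path in $\mathcal O$. The whole path lies in a finite-dimensional affine space. It suffices to show that, within this space, all functions near a given $\phi\in\mathcal O$ belong to $\phi\circ\mathcal C_n^0$.

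Take a triangulation on whose simplices all functions of the space are affine. Make it so fine that each vertex star lies in the interior of a cube on which $\phi$ has positive slopes in some direction $\xi$. A nearby function is reached by small alterations of finitely many vertex values, one at a time.

If one alteration turns $\phi_1$ into $\phi_2$, both functions increase strictly on the segments of the cube parallel to $\xi$, with the same end values. So $\phi_2=\phi_1\circ h$, where $h\in\mathcal C_n$ maps each line parallel to $\xi$ increasingly onto itself. Such a map is straight. $\square$

### 3.3 Maps that preserve the last coordinate

**Proposition 3.6** *Suppose that $\mathcal C_{n-1}=\mathcal C_{n-1}^0$. If $f\in\mathcal C_n$ and $f_n(x)=x_n$, then $f\in\mathcal C_n^0$.*

**Proof.** Write $f(y,t)=(f[t](y),t)$. We may assume that the support lies in $(\operatorname{int}Q)\times(0,1)$ for a cube $Q$. Take a triangulation $K$ of $Q\times[-1,2]$ on whose simplices $f$ is affine. After subdivision, $f$ is the identity on all simplices meeting the boundary, and every simplex not contained in the boundary has an interior vertex.

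Move each interior vertex and its image vertically by the same small amount. This composes $f$ with steps on both sides and preserves the hypotheses. We may therefore assume that no interior vertex shares its level with another vertex.

A *horizontal step* over a compact interval $I$ is a piecewise affine map $(y+u(y,t),t)$ on $\mathbb R^{n-1}\times I$, with $u=0$ for large $y$ and $\operatorname{Lip}u(\cdot,t)\le1/2$. Let $\mathcal H(I)$ be the group they generate. By assumption it contains $\gamma\times\mathrm{id}$ for all $\gamma\in\mathcal C_{n-1}$.

We claim that, for each $s\in[0,1]$ and small $\delta>0$, the restrictions of $f$ belong to $\mathcal H([s,s+\delta])$ and $\mathcal H([s-\delta,s])$. The two cases are symmetric, and we treat the first.

Take a fine triangulation $T$ of $Q$ that subdivides the section of $K$ at level $s$. Let $(v,s)$ be the interior vertex of $K$ on this level, if there is one. For each vertex $z\ne v$ of $T$ in $\operatorname{int}Q$, the carrier of $(z,s)$ in $K$ is not horizontal. Choose $a(z)$ so that $(a(z),1)$ is tangent to it. Put $a(z)=0$ at the other vertices.

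Order the vertices of $T$, with $v$ first. Triangulate $Q\times[s,s+\delta]$ by the simplices
$$[(z_0,s),\dots,(z_i,s),(z_i,s+\delta),\dots,(z_{n-1},s+\delta)],$$
where $z_0<\dots<z_{n-1}$ span a simplex of $T$. Let $A$ be affine on these simplices, fix the lower vertices, and send $(z,s+\delta)$ to $(z+\delta a(z),s+\delta)$. Let $B$ be affine on the same simplices and agree with $f\circ A$ at the vertices. Extend both by the identity for $y\notin Q$.

For small $\delta$, both $A-\mathrm{id}$ and $B-f[s]\times\mathrm{id}$ equal $\delta$ times a fixed piecewise affine function of $(y,(t-s)/\delta)$. Their Lipschitz constants in $y$ are $O(\delta)$. Hence $A,B\in\mathcal H([s,s+\delta])$.

A simplex not containing $(v,s+\delta)$ is mapped by $A$ into one simplex of $K$, or into the region near $\partial Q$ where $f$ is the identity. On such a simplex $f\circ A=B$. The other simplices form the cone with apex $(v,s)$ over the star of $v$ at level $s+\delta$. On this cone $A$, $B$ and $f\circ A$ are affine along rays from the apex.

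Consequently, after moving the apex to the origin, $B^{-1}\circ f\circ A$ is the restriction of $\operatorname{cone}\gamma$ for some $\gamma\in\mathcal C_{n-1}$. Factoring $\gamma$ into steps proves the claim.

By compactness there are $0=t_0<\dots<t_N=1$ with $f\in\mathcal H([t_{i-1},t_i])$ for all $i$. Let $c_i$ be the projection of $[0,1]$ onto $[t_{i-1},t_i]$. Substituting $c_i(t)$ for $t$ in $u$ turns a horizontal step over that interval into one over $[0,1]$. Since
$$f[t]=\big(f[c_N(t)]\circ f[t_{N-1}]^{-1}\big)\circ\dots\circ\big(f[c_1(t)]\circ f[t_0]^{-1}\big),$$
we obtain $f\in\mathcal H([0,1])$.

Finally, extend each $g\in\mathcal H([0,1])$ to $\mathbb R^n$ by attaching cones. Its sections are $(2-t)g[1](\cdot/(2-t))$ for $1\le t<2$, and $(1+t)g[0](\cdot/(1+t))$ for $-1<t\le0$. All other new sections are the identity. This extension is a homomorphism into $\mathcal C_n$. It sends the restriction of $f$ to $f$, and it sends horizontal steps to straight maps. $\square$

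**Theorem 3.7**

*(a) $\mathcal C_n=\mathcal C_n^0$ for $n\le3$, and $\mathcal G_n=\mathcal G_n^0$ for $n\le4$.*

*(b) For every $f\in\mathcal C_4$ there is $\Theta\in\mathrm{Diff}_c(\mathbb R^4)$ such that $f\in\mathcal C_4^0\,\theta\,\mathcal C_4^0$ for all sufficiently fine interpolants $\theta$ of $\Theta$.*

*(c) If (S) holds, then $\mathcal C_n=\mathcal C_n^0$ and $\mathcal G_n=\mathcal G_n^0$ for all $n$.*

**Proof.** We first note that, if $\mathrm{Diff}_c(\mathbb R^{n-1})$ is connected, every $\psi\in\mathcal N_n$ is the last component of some $\Theta\in\mathrm{Diff}_c(\mathbb R^n)$. Indeed, the flow of $\nabla\psi/\|\nabla\psi\|^2$, started on a low horizontal hyperplane, gives a diffeomorphism $\Psi$ with $\psi\circ\Psi=x_n$. Outside a compact set, $\Psi$ is the identity, except on high levels, where it is $\gamma\times\mathrm{id}$ with $\gamma\in\mathrm{Diff}_c(\mathbb R^{n-1})$. Undo $\gamma$ by a level-preserving isotopy and take the inverse.

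Together with (T1) and (T2), this shows that $\mathcal N_n$ is connected for $n=2,3$ and $n\ge6$. Under (S) it is also connected for $n=4,5$.

In dimension one, all elements of both groups are straight. Suppose that $\mathcal C_j=\mathcal C_j^0$ for $j<n$. Lemma 3.1 gives $\mathcal G_j=\mathcal G_j^0$ for $j\le n$. If $\mathcal N_n$ is connected, Proposition 3.4 and Lemma 3.5 provide, for each $f\in\mathcal C_n$, maps $h_1,h_2\in\mathcal C_n^0$ such that $h_1\circ f\circ h_2$ has last component $x_n$. Proposition 3.6 gives $f\in\mathcal C_n^0$. This proves (a) and (c).

For (b), choose $\Theta$ whose last component is the function $\psi$ of Lemma 3.5. We can arrange that $h_1\circ f\circ h_2$ has the same last component as $\theta$. Then Proposition 3.6 applies to $h_1\circ f\circ h_2\circ\theta^{-1}$. $\square$

## 4 A Necessary Condition for a Regular Lifting

Suppose that the homogeneous extension of a diffeomorphism $g$ of $S^4$ has a regular lifting. Mollifying the lifting produces diffeomorphisms $g_\mu$ that are isotopic to the identity and converge uniformly to $g$. Their derivatives need not converge uniformly, because the auxiliary variables are not smooth. The main task is to show that $g_\mu$ is nevertheless isotopic to $g$. This is where semismoothness enters.

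### 4.1 Three lemmas

**Lemma 4.1** *Let $G$ be tame and locally Lipschitz. Let $p\mapsto w(p)$ be a tame locally Lipschitz map from an open set $\Omega\subset\mathbb R^d$ into the zero set of $G$. There are relatively closed sets*
$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^d=\Omega$$
*such that each stratum $M^j=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^4$ manifold, and the following holds. For every compact $Y\subset M^j$ and $\eta>0$ there is $R>0$ with*
$$\|G(w)-V(w-w(p))\|\le\eta\|w-w(p)\|\tag{4}$$
*for $p\in Y$, $\|w-w(p)\|\le R$ and $V\in\partial G(w)$.*

**Proof.** Tame Lipschitz maps are semismooth [1]. Hence the supremum $R(p,\eta)$ of the radii in $(0,1]$ admissible for a single point $p$ is positive. This function is tame and nondecreasing in $\eta$.

By cell decomposition [8], $\Omega$ has a finite partition into cells, each carrying a continuous function $b>0$ such that $R$ is continuous for $0<\eta<b(p)$. Thus $R(\cdot,\eta)$ is bounded away from zero on compact subsets of a cell, for every $\eta>0$. Take a stratification compatible with the cells. $\square$

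In particular, for $x\in M^j$ and $V\in\partial G(w(x))$,
$$V(w(x)-w(p))=o(\|x-p\|)\qquad\text{as }p\to x\text{ in }M^j .\tag{5}$$

**Lemma 4.2** *Let $\mathcal V$ be a compact convex set of regular matrices. There is $L\ge1$ with the following property. Let $H$ be smooth on the closed ball of radius $R$ around $w_0=(x_0,u_0,y_0)$, and suppose that on this ball*
$$DH(w)\in\mathcal V,\qquad\|H(w)-DH(w)(w-w_0)\|\le\varepsilon\le R/L .\tag{6}$$
*For $\|x-x_0\|<R/L$, the equation $H(x,u,y)=0$ has exactly one solution in the ball. It defines a smooth map $y=h(x)$ with $Dh\in S(\mathcal V)$ and*
$$\|Dh(x)(x-x_0)-(h(x)-y_0)\|\le L\varepsilon .\tag{7}$$
*Moreover, a smooth path of such maps joins $h$ to an affine map taking $x_0$ to $y_0$.*

**Proof.** By convexity, $H(w)-H(w')=V(w-w')$ for some $V\in\mathcal V$. Hence $H(x,\cdot)$ is injective, with a uniformly Lipschitz inverse. Also,
$$\|H(x,u_0,y_0)\|\le\varepsilon+O(\|x-x_0\|).$$
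For large $L$, the minimum of $\|H(x,\cdot)\|^2$ on the section of the ball is therefore attained in its interior. It is zero because the Jacobian is nonsingular.

At the solution, (6) gives $\|DH(w)(w-w_0)\|\le\varepsilon$. Elimination of $u$ yields (7). Finally, the set of maps satisfying (6) is convex and contains $w\mapsto V(w-w_0)$ for every $V\in\mathcal V$. The segment from $H$ to such a map provides the path. $\square$

Let $G_\mu$ be the convolution of $G$ with a smooth probability density supported in a ball of radius $\mu$. Suppose that $\partial G\subset\mathcal V$ and that (4) holds on $B(w_0,2R)$, with centre $w_0$ and $\eta\le1/(2L)$. Averaging (4) shows that, for all small $\mu$,
$$G_\mu\text{ satisfies (6) with }\varepsilon=2\eta R .\tag{8}$$

Now let $U\subset\mathbb R^4$ be a convex polytope with an interior point $p$. For a smooth immersion $k:U\to\mathbb R^4$ put
$$Z_k(x)=Dk(x)^{-1}(k(x)-p).$$
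Let $\mathcal E(U,p)$ be the set of immersions with $\nu^TZ_k>0$ on each facet of $U$, where $\nu$ is the outer unit normal of that facet.

**Lemma 4.3** *Let $e\in\mathrm{Diff}_c(\mathbb R^4)$ have its support in $\operatorname{int}U$. If a path in $\mathcal E(U,p)$ joins $e|_U$ to an affine map fixing $p$, then $e$ is isotopic to the identity in $\mathrm{Diff}_c(\mathbb R^4)$.*

**Proof.** Every $k\in\mathcal E(U,p)$ is injective. Indeed, the flow of $-Z_k$ stays in $U$, and $k$ carries it to the linear contraction towards $p$. Each orbit converges to one of the finitely many zeros of $Z_k$, and each zero is attracting. Since $U$ is connected, there is only one zero. The map $k$ is injective near it, and hence everywhere, by the flow.

Affine maps fixing $p$ have $Z_k(x)=x-p$. We may therefore extend the given path $k^s$ so that it ends at the identity. Write $U=\{x\mid\nu_i^Tx\le b_i\}$ and put
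$$\Delta=\Big\{x\ \Big|\ \sum_i\exp\big(N(\nu_i^Tx-b_i)\big)\le1\Big\}.$$
For large $N$, this smooth convex body contains $p$ and the support of $e$ in its interior, and all fields $Z_{k^s}$ point outward on $\partial\Delta$.

Thus the bodies $k^s(\Delta)$ are star-shaped about $p$, with boundaries transversal to the rays. Map them back onto $\Delta$ by radial diffeomorphisms that depend continuously on $s$ and equal the identity at both ends. We obtain a path from $e$ to the identity in $\mathrm{Diff}(\Delta)$.

Identify $\Delta$ with a round ball. The boundary values of the path form a loop in $\mathrm{Diff}(S^3)$. By (T3), multiplication by a loop of rotations makes this loop contractible. Restriction to the boundary is a fibration, so $e$ is isotopic to the identity relative to $\partial\Delta$. By uniqueness of collars, the isotopy can be taken to fix a neighbourhood of $\partial\Delta$. $\square$

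### 4.2 The obstruction

**Theorem 4.4** *Let $E$ be an orientation-preserving, positively homogeneous homeomorphism of $\mathbb R^5$ that is a diffeomorphism off the origin. Let $g=E/\|E\|$ be the induced diffeomorphism of $S^4$. Let $F$ be conewise linear with*
$$\operatorname{Lip}\big((F-E)\circ E^{-1}\big)<1/2 .$$
*If $F\times\mathrm{id}_{\mathbb R^{n-5}}$ has a tame regular lifting at the origin for some $n\ge5$, then $g$ is isotopic to the identity.*

**Proof.** *Step 1: reductions.* If $n>5$, apply Lemma 4.1 to $s\mapsto w(0,s)$, with $s\in\mathbb R^{n-5}$ small, and fix $s$ in the open stratum. By (5), $S(V)(0,\xi)=(0,\xi)$ for all $\xi$ and all $V\in\partial G(w(0,s))$. Hence the leading $5\times5$ block of $S(V)$ is nonsingular.

Freeze the last $n-5$ inputs at $s$, and count the last $n-5$ outputs as auxiliary variables. The generalized Jacobian of the restricted map is contained in the restriction of $\partial G$, as one sees by mollifying $G$. We obtain a tame regular lifting of $F$.

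Approximate $E|_{S^4}$ in the $C^1$ norm by a polynomial map and extend it homogeneously. This preserves the hypotheses and the isotopy class of $g$, so we may assume that $E$ is semialgebraic. The map $F\circ E^{-1}$ has the regular lifting $F(E^{-1}(x))-y$. By inversion and composition, $E$ has a tame regular lifting. We call it $G$ and assume $w^*=0$.

*Step 2: the mollified map.* Let $\mathcal V$ be a compact convex neighbourhood of $\partial G(0)$ consisting of regular matrices. Fix a small $\eta$, and then $R$ such that (8) holds with $w_0=0$. Put $r=R/(2L)$.

Lemma 4.2 for $G_\mu$ gives a map $h_\mu$ and a path $h^s$ from $h_\mu$ to a linear map. By (7),
$$Dh^s(x)^{-1}h^s(x)=x+O(\eta r)\qquad\text{for }\|x\|=r .$$
For small $\eta$ this vector is not tangent to the sphere. Hence the maps $\omega\mapsto h^s(r\omega)/\|h^s(r\omega)\|$ are local diffeomorphisms of $S^4$, and thus diffeomorphisms. Denote the one belonging to $h_\mu$ by $g_\mu$.

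The zeros of $G_\mu$ converge uniformly to those of $G$, so $g_\mu\to g$ uniformly. In particular $g_\mu$ preserves orientation for small $\mu$, and it is then isotopic to the identity. It remains to prove the same for $g^{-1}\circ g_\mu$.

*Step 3: local properties.* For a stereographic parametrization $\sigma:\mathbb R^4\to S^4$, put
$$\iota=r\sigma,\qquad\pi(y)=\sigma^{-1}\big(g^{-1}(y/\|y\|)\big),\qquad k_\mu=\pi\circ h_\mu\circ\iota .$$
Then $k_\mu$ represents $g^{-1}\circ g_\mu$, and $\pi\circ E\circ\iota=\mathrm{id}$. As $\mu\to0$ and $x_\mu\to x$, every limit of $Dk_\mu(x_\mu)$ has the form
$$\bar S=D\pi(E(\iota x))\,S(V)\,D\iota(x),\qquad V\in\partial G(w(\iota x)).\tag{9}$$
These matrices are nonsingular. Indeed, the kernel of $D\pi(y)$ is $\mathbb Ry$, and (4) at the origin gives $S(V)^{-1}E(\iota x)=\iota x+O(\eta r)$, which is not tangent to the sphere.

Apply Lemma 4.1 to $x\mapsto w(\iota x)$. Eliminating $u$ from (5) and applying $D\pi$, we get
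$$\bar S\xi=\xi\qquad\text{for }x\in M^j,\ \xi\in T_xM^j,\text{ and all }\bar S\text{ in (9)}.\tag{10}$$

We also have the following property.

**(P)** Let $Y\subset M^j$ be compact and $K\ge1$. If $\delta$ is small enough, then for every $p\in Y$ and all sufficiently small $\mu$, a path of immersions $k^s$ of $B(p,K\delta)$ joins $k_\mu$ to an affine map fixing $p$, and
$$\|Dk^s(x)^{-1}(k^s(x)-p)-(x-p)\|\le\delta/2 .$$

To prove (P), cover $w(\iota Y)$ by finitely many small open sets. On each of them $\partial G$ lies in a compact convex set of regular matrices. We can choose these sets so that the products $D\pi\,S(V)D\iota$, at nearby arguments, have uniformly bounded inverses.

Apply Lemma 4.2 and (8) with centre $w(\iota p)$, a radius proportional to $K\delta$, and a new tolerance $\eta'$. By Lemma 4.1 this is possible for all $p\in Y$ once $\delta$ is small. By uniqueness, the resulting path $h^s$ starts at $h_\mu$. For $k^s=\pi\circ h^s\circ\iota$, estimate (7) and Taylor's formula for $\pi$ and $\iota$ give
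$$Dk^s(x)(x-p)=k^s(x)-p+O(\eta'K\delta+K^2\delta^2).$$
The last map of this path fixes $p$ and has uniformly bounded second derivatives. So the segment from it to its linearization at $p$ obeys the same estimate. Choosing first $\eta'$ and then $\delta$ small proves (P).

By (10), $k_\mu\to\mathrm{id}$ in $C^1$ on compact subsets of the open stratum. Thus $g^{-1}\circ g_\mu\to\mathrm{id}$ in $C^1$ on some spherical cap. From now on we use a chart $\sigma$ whose pole lies in this cap, together with the strata belonging to that chart.

A cutoff inside the cap isotopes $g^{-1}\circ g_\mu$ to a diffeomorphism that is the identity on a fixed smaller cap. It is represented by a map $\tilde k_\mu\in\mathrm{Diff}_c(\mathbb R^4)$ with
$$\tilde k_\mu-k_\mu\to0\quad\text{in }C^1\text{ on compact sets}.\tag{11}$$
Let $Q$ be a cube whose interior contains a compact set supporting all $\tilde k_\mu$.

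*Step 4: a partition independent of $\mu$.* Call a polytope $U$ *good* if there are $p,K,\delta$ for which the conclusion of (P) holds and
$$\overline{B(p,\delta)}\subset\operatorname{int}U,\qquad U\subset B(p,K\delta).$$
We cut a small translate of $Q$ into finitely many good polytopes with disjoint interiors.

Suppose that it has been cut into polytopes each of which is good or disjoint from $X^{j-1}$. Initially $j=0$. Both properties survive small translations. By Sard's theorem, after a small translation of the whole partition, the affine hulls of all faces are transversal to $M^j$.

Let $P$ be a polytope of the partition that is not good and meets $M^j$. The set $P\cap M^j=P\cap X^j$ is compact. At each of its points on $\partial P$, transversality provides a tangent vector of $M^j$ pointing strictly into $P$. By compactness there is $K_0$ such that, for small $\delta$, every point of $P\cap M^j$ lies within $K_0\delta$ of
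$$\{p\in M^j\mid B(p,4\delta)\subset P\}.$$
Choose a maximal $4\delta$-separated subset of this set, and let $W_p$ be its Voronoi cells. Put $K_1=K_0+5$ and
$$U_p=P\cap W_p\cap\{x\mid\|x-p\|_\infty\le K_1\delta\}.$$
Then $B(p,2\delta)\subset U_p\subset B(p,3K_1\delta)$. By (P), all $U_p$ are good if $\delta$ is small.

Each point of $P\cap M^j\cap W_p$ is within $(K_0+4)\delta$ of $p$. Hence the rest of $P\cap W_p$ can be cut into polytopes disjoint from $X^j$. This completes the passage from $j$ to $j+1$. After $j=4$, all polytopes are good.

The hyperplanes spanned by their facets cut the cube into a polyhedral complex. After a final small translation, the affine hull of each face of this complex is transversal to all strata. For a face $\Gamma$, let $\Pi_\Gamma$ be the orthogonal projection onto its normal space.

*Step 5: straightening along the faces.* Put
$$\ell_\tau=(1-\tau)\mathrm{id}+\tau\tilde k_\mu,\qquad0\le\tau\le1 .$$
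For small $\mu$, the matrix $\Pi_\Gamma D\ell_\tau(x)$ maps onto the normal space of $\Gamma$ whenever $\ell_\tau(x)\in\Gamma$. Otherwise we would obtain, in the limit, a point $x\in\Gamma$ and a matrix (9) for which $\Pi_\Gamma((1-\tau)I+\tau\bar S)$ is not onto. This contradicts (10) and transversality. Fix such a small $\mu$.

There is a smooth vector field $v(x,\tau)$ such that, for each face $\Gamma$ of dimension at most three,
$$\Pi_\Gamma(\partial_\tau\ell_\tau+D\ell_\tau\,v)=0\quad\text{near }\{(x,\tau)\mid\ell_\tau(x)\in\Gamma\}.\tag{12}$$
To construct it near a given $(x,\tau)$, take the solution of least norm for the smallest face containing $\ell_\tau(x)$. It also solves the equations of all larger faces. Away from the faces take $v=0$, and glue by a partition of unity. The field vanishes where $\tilde k_\mu$ is the identity.

Let $\Psi_\tau$ be its flow. By (12), the point $\ell_\tau(\Psi_\tau(x))$ remains in the relatively open face or cell containing $x$, and
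$$\Pi_\Gamma\,\ell_\tau(\Psi_\tau(x))=\Pi_\Gamma x\qquad\text{for }x\text{ near }\Gamma .\tag{13}$$
Thus $e=\tilde k_\mu\circ\Psi_1$ is isotopic to $\tilde k_\mu$, maps every face onto itself, and satisfies $\Pi_\Gamma e(x)=\Pi_\Gamma x$ near $\Gamma$.

Keeping these two properties, we isotope $e$ to a map $e'$ that is the identity near all faces of dimension at most three. It already is the identity near the vertices.

Suppose that it is the identity near the boundary of $\Gamma$. In tangential and normal coordinates it has the form $(a,b)\mapsto(e_b(a),b)$ for small $b$, where the $e_b$ have a common compact support in the relative interior of $\Gamma$. Shrinking $b$ to zero and using (T1), we find a smooth family $e_b^s$ of such maps with $e_b^0=\mathrm{id}$ and $e_b^1=e_b$. Let $\chi$ be a cutoff with small support and $\chi=1$ near $b=0$. Compose $e$ with the inverses of
$$(a,b)\mapsto(e_b^{s\chi(b)}(a),b),\qquad0\le s\le1 .$$
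These maps move points parallel to $\Gamma$, and their supports meet only faces containing $\Gamma$. At $s=1$ the composition is the identity near $\Gamma$. Induction on the dimension gives $e'$.

*Step 6: conclusion.* Let $U$ be one of the good polytopes, with data $p,K,\delta$. We join $e'|_U$ to an affine map within $\mathcal E(U,p)$.

The isotopy from $e'$ to $e$ lies in this set. Indeed, its members $k$ satisfy $\nu^Tk(x)=\nu^Tx$ near a facet with normal $\nu$, so that $\nu^TZ_k=\nu^T(x-p)>0$ on that facet.

Next consider $k=\tilde k_\mu\circ\Psi_\tau$. Let $x_0$ lie on the facet and put $x=\Psi_\tau(x_0)$. Differentiating (13) gives
$$\nu^TZ_k(x_0)=\nu^TD\ell_\tau(x)Z_{\tilde k_\mu}(x)=(1-\tau)\,\nu^TZ_{\tilde k_\mu}(x)+\tau\,\nu^T(\tilde k_\mu(x)-p).$$
Since $\ell_\tau(x)$ lies on the facet, the distance from $x$ to the facet tends to zero uniformly with $\mu$. By (P) and (11), the right-hand side is at least $\delta/2-o(1)$. So this path joins $e$ to $\tilde k_\mu$ in $\mathcal E(U,p)$, provided $\mu$ was chosen small enough.

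By (11), the segment from $\tilde k_\mu$ to $k_\mu$ also lies in $\mathcal E(U,p)$. The path in (P) continues it to an affine map fixing $p$.

There are only finitely many polytopes, so one $\mu$ serves for all of them. The map $e'$ is the product of its restrictions to these polytopes, and each restriction is isotopic to the identity by Lemma 4.3. Hence $g^{-1}\circ g_\mu$ is isotopic to the identity. By Step 2, so is $g$. $\square$

## 5 The Characterization

We first identify what is left over in Theorem 3.7 (b).

**Theorem 5.1** *The subgroup $\mathcal C_4^0$ is normal in $\mathcal C_4$, and*
$$\mathcal C_4/\mathcal C_4^0\cong\pi_0\mathrm{Diff}^+(S^4).$$
*For $\gamma\in\mathcal C_4$, the map $\operatorname{cone}\gamma$ has a tame regular lifting at the origin if and only if $\gamma\in\mathcal C_4^0$.*

**Proof.** Every step in $\mathcal C_4$ is a product of steps with arbitrarily small supports. To see this, take a fine triangulation on which it is affine, and approximate the segment from the identity to it by a path that moves the image of one vertex at a time.

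Let $f\in\mathcal C_4$. By Theorem 3.7 (a), each $f'_x$ is a product of conewise linear steps. Truncate these as in Proposition 3.4. Translations can also be realized on bounded sets by elements of $\mathcal C_4^0$. Hence $f$ agrees near each point with some $e\in\mathcal C_4^0$. For a step $h$ with sufficiently small support,
$$f\circ h\circ f^{-1}=e\circ h\circ e^{-1}\in\mathcal C_4^0$$
with one such $e$. This proves normality.

For $\Theta\in\mathrm{Diff}_c(\mathbb R^4)$, let $\alpha(\Theta)$ be the class of a fine interpolant. Any two elements of $\mathcal C_4$ close to $\Theta$ with respect to $\operatorname{Lip}$ differ by a step. Therefore $\alpha$ is well defined and constant along isotopies. It is multiplicative, because compositions of interpolants converge to the composition of the smooth maps with respect to $\operatorname{Lip}$. It is onto by Theorem 3.7 (b).

Let $\gamma$ have class $\alpha(\Theta)$, and suppose that $\operatorname{cone}\gamma$ has a tame regular lifting. Then so does $\operatorname{cone}\theta$ for every fine interpolant $\theta$ of $\Theta$. Apply Theorem 4.4 with $E=\operatorname{cone}\Theta$ and $F=\operatorname{cone}\theta$. The induced map of $S^4$ is $\Theta$, placed on a hemisphere and extended by the identity. So $\Theta$ is isotopic to the identity, and $\gamma\in\mathcal C_4^0$.

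Conversely, if $\gamma\in\mathcal C_4^0$, a lifting exists by Proposition 2.5. The preceding paragraph then also shows that $\alpha$ is injective on isotopy classes. $\square$

In particular, $\mathcal C_4$ can be a simple group only if (S) holds. We can now answer the questions of the introduction.

**Theorem 5.2** *For a piecewise affine map $f:\mathbb R^n\to\mathbb R^n$ that is a homeomorphism near $x^*$, consider the following properties at $x^*$:*

*(i) $f$ is factorable;*

*(ii) $f$ has a $P$-model;*

*(iii) $f$ has a tame regular lifting.*

*Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii), and the following assertions hold.*

*(a) If $n\le4$, all three properties hold. For arbitrary $n$, they hold whenever $f'_{x^*}$ is linear along a subspace of codimension at most four.*

*(b) If $n=5$, the three properties are equivalent for each individual map.*

*(c) If (S) is true, all three properties hold for every $n$, $f$ and $x^*$.*

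*(d) If (S) is false, then for every $n\ge5$ some conewise linear homeomorphism of $\mathbb R^n$ has none of the three properties at the origin.*

*Consequently, for each fixed $n\ge5$, any one of the properties holds for all $f$ and $x^*$ if and only if (S) is true.*

**Proof.** The implications are Proposition 2.5. After composition with a reflection we may assume $f'_{x^*}\in\mathcal G_n$.

Assertion (a) follows from Theorem 3.7 (a) and Lemmas 3.2 and 2.6. Assertion (c) is Theorem 3.7 (c).

For (b), write $f'_{x^*}=h_1\circ\operatorname{cone}\gamma\circ h_2$ as in Lemma 3.1. If (iii) holds, then $\operatorname{cone}\gamma$ has a tame regular lifting. Theorem 5.1 gives $\gamma\in\mathcal C_4^0$, and (i) follows.

For (d), let $g$ be an orientation-preserving diffeomorphism of $S^4$ that is not isotopic to the identity. Put $E(x)=\|x\|g(x/\|x\|)$. Interpolate $E$ on a fine standard triangulation of the boundary of the cube $[-1,1]^5$, and let $F$ be the homogeneous extension. Then $F$ is a conewise linear homeomorphism satisfying the approximation hypothesis of Theorem 4.4. Hence $F\times\mathrm{id}_{\mathbb R^{n-5}}$ violates (iii). $\square$

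**Remark 5.3** By (a), a piecewise affine homeomorphism has $P$-models at all points outside a polyhedral set of codimension at least five, whether or not (S) holds. The proofs give no bound on the number of auxiliary variables. If (S) is false, we have not characterized the individual maps with a $P$-model in dimensions $n\ge6$.
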